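# WORST-CASE CONVERGENCE RATE OF GRADIENT METHOD AT AN ISOLATED EXACT FIT FOR DOUBLE PARALLEL FEEDFORWARD NEURAL NETWORK WITH SPARSE BINARY INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of the strong convergence of the batch gradient method is studied for a logistic Double Parallel Feedforward Neural Network (DPFNN) with $p$ input nodes, $m$ hidden nodes and $N=mp+m+p$ weights. The learning rate is a stable constant, and the limit is an isolated zero of the error function. For binary inputs with at most $s$ ones, where $s\ge2$ is fixed, and for $p\ge34m$, the worst-case rate is shown to be $n^{-1/\nu}$ with $\nu=(m+1)^{\Theta(N)}$. Thus $\nu$ can be superexponential in the number of weights. The lower bound is given by $N$ samples with suitable real targets, and it holds for almost every initial value near the limit. For one hidden node, $\nu$ is exponential in $p$, while it is at most $2p$ when the single layer branch, including the output bias, is removed.

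**Key Words.** Double parallel feedforward neural network, gradient method, convergence rate, lower bound, Łojasiewicz exponent.

## 1. Introduction

In a Double Parallel Feedforward Neural Network (DPFNN), the inputs reach the output node both directly and through a hidden layer. Wang, Wu, Li and Li [9] analyzed its training by the batch gradient method. For bounded hidden-to-output weights and a small constant learning rate, they showed that the error decreases and that its gradient tends to zero. For weights staying in a bounded region with finitely many critical points, they also obtained strong convergence, that is, convergence of the weights. No rate is given for the latter.

For analytic activation functions, the Łojasiewicz inequality yields the convergence of bounded descent sequences [1], with a rate $O(n^{-1/\nu})$ for some $\nu$ (cf. [2], and [4] for a recent application to networks). This argument does not tell how $\nu$ depends on the size of the network. Exponents have been computed for special models. Linear networks are treated in [7]. In [10], the population loss of an overparametrized ReLU network learning a single neuron is shown to decay like $n^{-3}$. The exponents in these results do not grow with the network. For general polynomials, an upper bound exponential in the number of variables is proved in [6], and chains of equations $x_{i+1}=x_i^d$ show that such growth occurs (cf. [8]). In a fully connected network, however, the equations cannot be chosen freely, since each of them is the same network evaluated at another input. We know of no earlier example of such a network with an exponent exponential in its size.

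In this paper we determine the worst value of $\log\nu$, up to a constant factor, at isolated zeros of the error function of a logistic DPFNN with sparse binary inputs and $p\ge34m$. It is $N\log(m+1)$, where $p$, $m$ and $N$ are the numbers of input nodes, hidden nodes and weights. The upper bound is a short application of [6], after a change of variables used in [3]. Our contribution is the matching lower bound. We embed a chain of powers in the training equations. A chain of squares gives the exponent $2^{\Omega(N)}$. To gain the factor $\log m$, we produce powers of degree about $\sqrt m$ at the cost of a bounded number of weights for each power. For this purpose, different links of the chain share their samples according to the lines of a finite plane. The sharing pattern is borrowed from codes with disjoint recovery sets (cf. [5]).

Section 2 describes the network and the learning method. The results are stated in Section 3 and illustrated in Section 4. Section 5 contains the conclusions, and the proofs are given in the Appendix.

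## 2. Double Parallel Feedforward Neural Networks

We use the notation of [9], with the logistic function $g(t)=1/(1+e^{-t})$. The weight vector $\mathbf W\in\mathbb R^N$, $N=mp+m+p$, consists of the direct weights $\mathbf u\in\mathbb R^p$, the hidden weights $\mathbf v_1,\dots,\mathbf v_m\in\mathbb R^p$ and the output weights $\mathbf w\in\mathbb R^m$. The output for an input $\mathbf x\in\mathbb R^p$ is

$$y(\mathbf W,\mathbf x)=g\Big(\sum_{i=1}^m w_i\,g(\mathbf v_i\cdot\mathbf x)+\mathbf u\cdot\mathbf x\Big).\tag{1}$$

A training set $\{\mathbf x^j,O^j\}_{j=1}^J$ defines the error function and the gradient iteration

$$E(\mathbf W)=\frac12\sum_{j=1}^J\big(y(\mathbf W,\mathbf x^j)-O^j\big)^2,\qquad \mathbf W^{n+1}=\mathbf W^n-\eta E_{\mathbf W}(\mathbf W^n).\tag{2}$$

An input is called *$s$-binary* if it lies in $\{0,1\}^{p-1}\times\{-1\}$ and has at most $s$ ones. Its last component supplies the bias terms. A training set is $s$-binary if all its inputs are.

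Let $\mathbf W^*$ be a zero of $E$, and let $\lambda$ be the largest eigenvalue of the Hessian of $E$ at $\mathbf W^*$. A learning rate $\eta>0$ is called *stable* if $\eta\lambda<2$. We write $a\asymp b$ if $a$ lies between two positive constant multiples of $b$.

## 3. Main Results

The convergence theorem of [9] uses the following assumptions.

$(A1)$ The functions $g$, $g'$ and $g''$ are bounded.

$(A2)$ The sequence $\{\mathbf w^n\}$ is bounded.

$(A3)$ $E$ has finitely many critical points in a bounded closed region $\Omega$, which is understood to contain the iterates.

Let $K(m)$ be the largest of the numbers

$$2^m\qquad\text{and}\qquad\Big(\frac{q-3}{2}\Big)^{q^2}\quad(q\ge7\text{ prime},\ 3q^2\le m).\tag{3}$$

**Theorem 3.1.** *Let $m\ge1$, $p\ge14m+4$ and*

$$\nu=2K(m)^{\,p-14m-3}-2.$$

*There exist a 2-binary training set of $N$ samples with targets in $(0,1)$, a further 2-binary input $\bar{\mathbf x}$, and a zero $\mathbf W^*$ of $E$ which is an isolated critical point, with the following property. For every stable $\eta$, there is a neighborhood $U$ of $\mathbf W^*$ such that $E(\mathbf W^n)$ decreases monotonically and $\mathbf W^n\to\mathbf W^*$ for all $\mathbf W^0\in U$. For Lebesgue almost every $\mathbf W^0\in U$, as $n\to\infty$,*

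$$\|\mathbf W^n-\mathbf W^*\|=(C+o(1))\,(\eta n)^{-1/\nu},\qquad E(\mathbf W^n)\asymp n^{-1-2/\nu},\tag{4}$$

*where $C>0$ depends only on the training set and $\mathbf W^*$, and*

$$|y(\mathbf W^n,\bar{\mathbf x})-y(\mathbf W^*,\bar{\mathbf x})|\asymp n^{-1/\nu}.\tag{5}$$

The iterates in Theorem 3.1 stay in a ball of radius at most one about $\mathbf W^*$ which contains no other critical point. So $(A1)$–$(A3)$ hold, and the learning rate condition (27) of [9] holds when $\eta$ is small. By (5), the slow convergence also affects a prediction of the network, although the training error is $o(1/n)$.

**Theorem 3.2.** *Let $\mathbf W^*$ be an isolated zero of $E$ for an $s$-binary training set of any size. If $\eta$ is stable and $\mathbf W^n\to\mathbf W^*$, then*

$$\|\mathbf W^n-\mathbf W^*\|=O(n^{-1/\nu}),\qquad \nu=\big(2m(s+1)+1\big)^N.\tag{6}$$

Let $\nu_s(m,p)$ be the infimum of those $\nu>0$ for which $\|\mathbf W^n-\mathbf W^*\|=O(n^{-1/\nu})$ in every case covered by Theorem 3.2.

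**Corollary 3.3.** *There is an absolute constant $c>0$ such that, for $p\ge34m$ and $s\ge2$,*

$$cN\log(m+1)\le\log\nu_s(m,p)\le N\log\big(2m(s+1)+1\big).\tag{7}$$

*Hence $\nu_s(m,p)=(m+1)^{\Theta(N)}$ for fixed $s$. If also $p\le m^A$ for a fixed $A$, then the exponent for unrestricted binary inputs is $\nu_{p-1}(m,p)=N^{\Theta(N)}$.*

For one hidden node, the exponential growth depends on the presence of the single layer branch.

**Proposition 3.4.** *Let $m=1$, and delete the term $\mathbf u\cdot\mathbf x$, including the output bias, from (1). For arbitrary inputs in $\mathbb R^p$, if $\mathbf W^*$ is an isolated zero of $E$, $\eta$ is stable and $\mathbf W^n\to\mathbf W^*$, then*

$$\|\mathbf W^n-\mathbf W^*\|=O(n^{-1/(2p)}).\tag{8}$$

## 4. Examples

The figures below are consequences of the theorems; no simulation is involved.

**4.1. Example 1: One hidden node.** Consider two samples at which the hidden node receives the values $1$ and $-1$. Suppose that they share an active input node, and perturb its hidden weight by $X_1$ and its direct weight by $X_2$. With $w_1=1$, the arguments of the output node change by

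$$g(1+X_1)-g(1)+X_2\qquad\text{and}\qquad g(-1+X_1)-g(-1)+X_2.$$

The direct weight can cancel the first change exactly. Since $g'$ is even, the second change is then of order $X_1^2$. The weights of another input node absorb it and leave a change of order $X_1^4$, and so on.

For $p=26$, Theorem 3.1 gives 53 samples with $\nu=1022$. Asymptotically, each halving of the distance to $\mathbf W^*$ multiplies the number of iterations by $2^{1022}$. Without the single layer branch, the exponent is at most 52 at every isolated zero.

**4.2. Example 2: Many hidden nodes.** For $m=1587$, the prime $q=23$ is admissible in (3). Each additional input node then multiplies $\nu+2$ by $10^{529}$, whereas one squaring for each hidden weight would give $2^{1587}<10^{478}$. The ratio of the logarithms of these two factors grows like $\log m$.

## 5. Conclusions

The strong convergence in [9] can be supplemented by a power rate when the activation function is logistic, the inputs are binary and the limit is an isolated exact fit. For a fixed bound $s\ge2$ on the number of ones and $p\ge34m$, the best rate valid for all such problems is $n^{-1/\nu}$ with $\nu=(m+1)^{\Theta(N)}$. No choice of a stable constant learning rate improves it.

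The lower bound is a worst-case, local and asymptotic statement. The targets are exactly prescribed real numbers, and the neighborhood $U$ depends on the training set and on $\eta$. For unrestricted binary inputs and fixed $m$, a factor $\log p$ remains between the two sides of (7). Limits with nonzero error are not covered by the upper bound.

## Appendix

Four lemmas precede the proofs of the main results. The first two construct the training set, and the other two convert the growth of $E$ into a rate.

We describe 2-binary training sets by graphs on $p$ vertices. Put $B_c=(v_{1,c},\dots,v_{m,c},u_c)\in\mathbb R^{m+1}$, and define

$$A_c=B_c-\tfrac12B_p\quad(c<p),\qquad A_p=-\tfrac12B_p.$$

The map $\mathbf W\mapsto(\mathbf w,A_1,\dots,A_p)$ is linear and invertible. To an edge $\{c,c'\}$ we assign the input with ones at the places $\{c,c'\}\setminus\{p\}$. Distinct edges give distinct inputs, and the output at this input is $g(F(\mathbf w,A_c+A_{c'}))$, where

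$$F(\mathbf w,a)=\sum_{i=1}^m w_ig(a_i)+a_{m+1}.$$

We shall choose a *position* $a_c\in\mathbb R^m$ for each vertex. Then $\mathbf W^*$ is defined by $\mathbf w^*=(1,\dots,1)$ and $A_c^*=(a_c,0)$, and the targets are the outputs at $\mathbf W^*$. The *residual* of an edge is

$$\Delta_{cc'}=F(\mathbf w,A_c+A_{c'})-F(\mathbf w^*,A_c^*+A_{c'}^*).$$

Since $g'>0$, we have $E\asymp\sum\Delta_{cc'}^2$ near $\mathbf W^*$, the sum being taken over the training edges. The numbering of the vertices plays no further role.

The first lemma allows us to hold $\mathbf w$ and selected vertices in place.

**Lemma 5.1.** *For every finite set $\Pi\subset\mathbb R^m$, there are positions for $11m+2$ auxiliary vertices such that:*

*(a) the residuals of the complete graph on these vertices have an injective Jacobian at $\mathbf W^*$ with respect to $\mathbf w$ and their vectors $A_c$;*

*(b) for each $a\in\Pi$, the vectors $\big(g'(a_1+a_{c,1}),\dots,g'(a_m+a_{c,m}),1\big)$, with $c$ auxiliary, span $\mathbb R^{m+1}$.*

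*Proof.* Let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^m$. For each $i$, take a set $C_i$ of ten vertices, two at each position $k(\ln2)\mathbf e_i$, $k=-2,\dots,2$. Add these positions to $\Pi$.

Take $m+2$ further vertices, called generic, whose positions have no zero coordinate and which satisfy (b) by themselves. Such positions exist. Indeed, for fixed $a$, the vector in (b) ranges over $(0,1/4]^m\times\{1\}$ as $a_c$ varies. Hence the determinant of $m+1$ such vectors is a nonzero analytic function of the positions, and we need only avoid finitely many null sets.

To prove (a), let a kernel vector have the component $\omega$ for $\mathbf w$ and the components $(\xi_c,\zeta_c)\in\mathbb R^m\times\mathbb R$ for $A_c$. For $c\ne c'$,

$$\sum_{i=1}^m\Big[\omega_i\,g(a_{c,i}+a_{c',i})+g'(a_{c,i}+a_{c',i})(\xi_{c,i}+\xi_{c',i})\Big]+\zeta_c+\zeta_{c'}=0.\tag{9}$$

Fix $i$. Write $g_n=g(n\ln2)$ and $g'_n=g'(n\ln2)$, so that $g'_n$ is even in $n$ and strictly decreasing in $|n|$. On edges within $C_i$, the terms of the other hidden nodes are absorbed by replacing $\zeta_c$ with $\chi_c=\zeta_c+\frac14\sum_{j\ne i}(\omega_j+\xi_{c,j})$.

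If $c,c'\in C_i$ share the position $k(\ln2)\mathbf e_i$, comparison of their edges gives

$$g'_{k+l}(\xi_{c,i}-\xi_{c',i})+\chi_c-\chi_{c'}=0\qquad(|l|\le2,\ l\ne k).$$

Here $g'_{k+l}$ takes at least two values. So $\xi_{c,i}$ and $\chi_c$ depend only on $k$, and we denote them by $\xi(k)$ and $\chi(k)$. For all $|k|,|l|\le2$, including $k=l$, we obtain

$$\omega_i\,g_{k+l}+g'_{k+l}\big(\xi(k)+\xi(l)\big)+\chi(k)+\chi(l)=0.\tag{10}$$

Let $b_k=\xi(k-1)-2\xi(k)+\xi(k+1)$ for $|k|\le1$. Comparing the pairs $(k-1,k+1)$ and $(k,k)$ in (10), we find that the corresponding second difference of $\chi$ is $-g'_{2k}b_k$. Next compare $(-1,2)$ with $(0,1)$, $(-2,1)$ with $(-1,0)$, and $(-2,2)$ with $(-1,1)$. This gives

$$(g'_1-g'_2)\,b_{\pm1}=(g'_0-g'_1)\,b_0,\qquad (g'_0-g'_2)(b_{-1}+b_1)=0.$$

Thus all $b_k$ vanish, and $\xi$ and $\chi$ are affine. Now (10) takes the form

$$\omega_i\,g_n+g'_n(\alpha+\beta n)+\alpha'+\beta'n=0\qquad(|n|\le4),$$

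where $\xi(k)=\alpha/2+\beta k$. The even part gives $\alpha=0$. The odd part gives $\omega_i(g_n-\frac12)/n+\beta g'_n+\beta'=0$ for $n=1,2,3$. The three points $\big((g_n-\frac12)/n,\ g'_n\big)$ are

$$\Big(\frac16,\frac29\Big),\qquad\Big(\frac3{20},\frac4{25}\Big),\qquad\Big(\frac7{54},\frac8{81}\Big),$$

and they are not collinear. Hence $\omega_i=\beta=0$. We have shown that $\omega=0$, and that $\xi_{c,i}=0$ for $c\in C_i$.

Let $c^\pm\in C_i$ have the positions $\pm(\ln2)\mathbf e_i$. For any other vertex $c$, subtract the equations (9) of $\{c,c^+\}$ and $\{c,c^-\}$:

$$\big(g'(a_{c,i}+\ln2)-g'(a_{c,i}-\ln2)\big)\xi_{c,i}+\sum_{j\ne i}g'(a_{c,j})\,\delta_j+\delta_0=0,$$

where $\delta_j=\xi_{c^+,j}-\xi_{c^-,j}$ and $\delta_0=\zeta_{c^+}-\zeta_{c^-}$. Taking $a_c=0$ and $a_c=(\ln2)\mathbf e_j$ for $j\ne i$, we get $\delta_j=\delta_0=0$. Therefore $\xi_{c,i}=0$ whenever $a_{c,i}\ne0$.

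In particular, $\xi_c=0$ at every generic vertex. There are at least three of them, and $\zeta_c+\zeta_{c'}=0$ for each pair, so $\zeta_c=0$ at these vertices too. Finally, (b) for the generic vertices and (9) show that $(\xi_c,\zeta_c)=0$ at all the remaining vertices. □

The second lemma builds a long chain of powers out of the $m+1$ variables of one vertex. Let $R$ be a set of $m+1$ rows with a distinguished row $\rho$. For a real matrix $Y=(Y_{r,i})_{r\in R,\,1\le i\le m}$, define $\Phi:\mathbb R^{m+1}\to\mathbb R^R$ by

$$\Phi_r(X)=\sum_{i=1}^m\big[g(Y_{r,i}+X_i)-g(Y_{r,i})\big]+X_{m+1}.$$

We call $Y$ a *block of order $K$* if two conditions hold. First, the Jacobian of $(\Phi_r)_{r\ne\rho}$ with respect to $X_2,\dots,X_{m+1}$ is invertible at $0$. The equations $\Phi_r=0$, $r\ne\rho$, then define an analytic curve $X=\gamma(\tau)$ with $\gamma_1(\tau)=\tau$. Second, $\Phi_\rho(\gamma(\tau))$ vanishes at $0$ to order exactly $K$.

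**Lemma 5.2.** *For each number $K$ in (3), there are three blocks $Y^1,Y^2,Y^3$ of order $K$ which differ only in the first column and satisfy $|Y^\sigma_{\rho,1}|=\sigma$.*

*Proof.* Write $\mathbf 1_S\in\mathbb R^R$ for the indicator of $S\subset R$. We begin with a sufficient condition. Suppose that there are integers $Q\le m$, $d\ge2$ and linear functionals $\mu_1,\dots,\mu_Q$ on $\mathbb R^R$ with these properties:

(i) $\mu_j(\mathbf 1_{\{\rho\}})=0$ for $j<Q$, and $\mu_Q(\mathbf 1_{\{\rho\}})=1$.

(ii) $\mu_j(\Phi(X))=\varphi_j(X_j)+\psi_j(X_{j+1})$ for $j<Q$, and $\mu_Q(\Phi(X))=\varphi_Q(X_Q)$. Here $\varphi_j$ vanishes at $0$ to order exactly $d$, and $\psi_j$ to order exactly one.

(iii) The vectors $\partial\Phi(0)/\partial X_i$, $Q<i\le m+1$, are linearly independent.

Then $Y$ is a block of order $d^Q$. To see this, let $\dot X_1=0$ and $\Phi'(0)\dot X=b\,\mathbf 1_{\{\rho\}}$. Applying $\mu_Q$ gives $b=0$, applying $\mu_j$ for $j<Q$ gives $\dot X_{j+1}=0$, and then (iii) gives $\dot X=0$. So the Jacobian is invertible. Along $\gamma$ we have $\Phi=\Phi_\rho\mathbf 1_{\{\rho\}}$, whence $\psi_j(X_{j+1})=-\varphi_j(X_j)$ and $\Phi_\rho=\varphi_Q(X_Q)$. Thus $X_j$ has order $d^{\,j-1}$ in $\tau$, and $\Phi_\rho$ has order $d^Q$.

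In both constructions below, set $y_1=\sigma$ and $y_i=1$ for $i>1$.

*The case $K=2^m$.* Take $R=\{0,\dots,m\}$, $\rho=m$, $Q=m$ and $\mu_j(f)=f(j)-f(j-1)$. Put

$$Y_{r,i}=0\quad(r\le i-2),\qquad Y_{i-1,i}=y_i,\qquad Y_{r,i}=-y_i\quad(r\ge i).$$

Conditions (i) and (iii) are immediate. Up to their values at $0$, the functions in (ii) are $\varphi_j(t)=g(t-y_j)-g(t+y_j)$ and $\psi_j(t)=g(t+1)-g(t)$. We have $\varphi_j'(0)=0$, $\varphi_j''(0)=-2g''(y_j)\ne0$ and $\psi_j'(0)\ne0$. So (ii) holds with $d=2$.

*The case $K=((q-3)/2)^{q^2}$.* Put $D=(q-1)/2\ge3$ and $Q=q^2$. Define positive numbers $\alpha_k,\beta_k$, $1\le k\le D$, by

$$g(\alpha_k)=\frac34+\frac18\cos\frac{2k\pi}{D},\qquad g(\beta_k)=\frac34+\frac18\cos\frac{(2k+1)\pi}{D},$$

and let

$$\varphi(t)=\sum_{k=1}^D\big[g(\beta_k+t)-g(\alpha_k+t)\big].$$

Since $g'=g(1-g)$, the derivative $g^{(n)}$ is a polynomial in $g$ of degree exactly $n+1$. Substituting $g=\frac34+\frac18\cos\theta$ turns it into a cosine polynomial of the same degree. The sums of $\cos(l\theta)$ over the two sets of angles above agree for $0\le l<D$ and differ for $l=D$. Hence $\varphi$ vanishes at $0$ to order exactly $d=D-1=(q-3)/2$.

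In the plane $\mathbb F_q^2$, use the $q(q-1)$ lines with slopes $1,\dots,2D$. A line $\ell$ has the sign $\varepsilon_\ell=+1$ if its slope is at most $D$, and $\varepsilon_\ell=-1$ otherwise. Give the value $z_\ell=\alpha_k$ to the lines of slope $k$, and $z_\ell=\beta_k$ to those of slope $D+k$. Number the points $P_1,\dots,P_Q$ so that $P_1$ and $P_Q$ lie on a vertical line. Then none of our lines contains both.

The set $R$ consists of two rows $P^+,P^-$ for each point $P$, one row for each line, one reference row, and $m-3q^2+q$ padding rows. Thus $|R|=m+1$. Take $\rho=P_Q^+$ and

$$\mu_j(f)=f(P_j^+)-f(P_j^-)-\sum_{\ell\ni P_j}\varepsilon_\ell f(\ell).$$

Then (i) holds. Also $\mu_j(\mathbf 1_R)=0$, because $D$ lines of each sign pass through $P_j$. Consider the $m-Q$ sets

$$\{P^+,P^-\},\qquad S_\ell=\{\ell\}\cup\{P^{\varepsilon_\ell}:P\in\ell\},\qquad\{r\}\ \ (r\text{ a padding row}).\tag{11}$$

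Every $\mu_j$ annihilates their indicators. These indicators and $\mathbf 1_R$ are linearly independent, as is seen by examining first the reference row, then the line and padding rows, and then the point rows.

Take the indicators of (11) as the columns $Q+1,\dots,m$ of $Y$. The column belonging to a set $S$ contributes to $\Phi(X)$ a linear combination of $\mathbf 1_R$ and $\mathbf 1_S$, so it contributes nothing to $\mu_j(\Phi(X))$. Its derivative at $0$ is $g'(0)\mathbf 1_R+(g'(1)-g'(0))\mathbf 1_S$. Since $\partial\Phi/\partial X_{m+1}=\mathbf 1_R$, condition (iii) follows.

It remains to define the columns $i\le Q$. For each line $\ell\ni P_i$, let $T_{i,\ell}=S_\ell\setminus\{P_i^{\varepsilon_\ell}\}$. For fixed $i$ these sets are disjoint, since two lines through $P_i$ have no other common point. Moreover,

$$\mu_i(\mathbf 1_{T_{i,\ell}})=-\varepsilon_\ell,\qquad\mu_j(\mathbf 1_{T_{i,\ell}})=0\quad(j\ne i).\tag{12}$$

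Provisionally, let column $i$ have the entry $z_\ell$ on each $T_{i,\ell}$ and the entry $y_i$ elsewhere. The vector $(g(Y_{r,i}+t))_{r\in R}$ is then

$$g(y_i+t)\mathbf 1_R+\sum_{\ell\ni P_i}\big[g(z_\ell+t)-g(y_i+t)\big]\mathbf 1_{T_{i,\ell}}.$$

By (12) and $\sum_{\ell\ni P_i}\varepsilon_\ell=0$, it is mapped to $\varphi(t)$ by $\mu_i$, and to zero by every other $\mu_j$.

Finally, for $2\le i\le Q$, replace the entry of column $i$ in row $P_{i-1}^+$ by $0$. If the old entry is $z$, this adds $g(t)-g(z+t)$ to the value of $\mu_{i-1}$ and changes no other $\mu_j$. Since $z>0$, the added function has nonzero derivative at $0$. Thus (ii) holds. The row $\rho$ lies in no $T_{1,\ell}$, so $Y_{\rho,1}=\sigma$. □

The next lemma is a reduction of the usual Lyapunov–Schmidt type. A proof is included because the rate is needed for almost every initial value.

**Lemma 5.3.** *Let $E$ be analytic, and suppose that $E\asymp\|\mathbf z\|^2+\tau^{2\kappa}$ in analytic coordinates $(\mathbf z,\tau)\in\mathbb R^{N-1}\times\mathbb R$ centered at $\mathbf W^*$, where $\kappa\ge2$ is an integer. Let $\mathbf e$ be the unit tangent of the curve $\mathbf z=0$ at $\mathbf W^*$. Then $\mathbf W^*$ is an isolated critical point. For every stable $\eta$, it has arbitrarily small invariant neighborhoods $U$ in which the error decreases and the iterates converge to $\mathbf W^*$. For almost every $\mathbf W^0\in U$,*

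$$\mathbf W^n-\mathbf W^*=t_n\mathbf e+o(|t_n|),\qquad |t_n|=(C+o(1))(\eta n)^{-1/(2\kappa-2)},\qquad E(\mathbf W^n)\asymp t_n^{2\kappa},\tag{13}$$

*where $C>0$ is independent of $\eta$ and $\mathbf W^0$.*

*Proof.* The Hessian at $\mathbf W^*$ has the kernel $\mathbb R\mathbf e$, and its restriction $H$ to $\mathbf e^\perp$ is positive definite. Write $\mathbf W=\mathbf W^*+t\mathbf e+\mathbf y$ with $\mathbf y\perp\mathbf e$. Locally, $E(t,\cdot)$ has a unique minimizer $h(t)$, which is analytic and satisfies $h(0)=h'(0)=0$.

Put $f(t)=E(t,h(t))$. The bound $E\ge c\|\mathbf W-\mathbf W^*\|^{2\kappa}$ gives $f(t)\ge ct^{2\kappa}$, and evaluation on the curve $\mathbf z=0$ gives $f(t)=O(t^{2\kappa})$. So $f(t)=at^{2\kappa}+O(|t|^{2\kappa+1})$ with $a>0$. With $\mathbf b=\mathbf y-h(t)$, we have, as $\mathbf W\to\mathbf W^*$,

$$E_{\mathbf y}=H\mathbf b+o(\|\mathbf b\|),\qquad E_t=f'(t)+o(\|\mathbf b\|).\tag{14}$$

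In particular, $\mathbf W^*$ is an isolated critical point.

Choose a small open ball $B$ about $\mathbf W^*$, and let $B'$ be the closed ball of twice the radius. We may assume that $B'$ contains no other critical point, that the Hessian on $B'$ has norm at most $\lambda'<2/\eta$, and that a step from $B$ ends in $B'$. Such a step decreases $E$ by at least $\eta(1-\eta\lambda'/2)\|E_{\mathbf W}\|^2$. Hence

$$U=\Big\{\mathbf W\in B:\ E(\mathbf W)<\min_{B'\setminus B}E\Big\}$$

is invariant. Along every orbit in $U$ the gradient tends to zero, and so the orbit converges to $\mathbf W^*$.

Let $\theta=\|I-\eta H\|<1$ and fix $\theta_1\in(\theta,1)$. By (14) and $h'(0)=0$, one step gives

$$t^+=t-\eta f'(t)+o(\|\mathbf b\|),\qquad\|\mathbf b^+\|\le\theta_1\max\{\|\mathbf b\|,|t|^{2\kappa-1}\},$$

provided that $B$ is small. On the set $Z=\{t\ne0,\ \|\mathbf b\|\le|t|^{2\kappa-1}\}\cap U$, it follows that

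$$t^+=t-(2\kappa a\eta+o(1))\,t^{2\kappa-1}.$$

Thus $t^+/t$ is close to one, and $Z$ is invariant for small $B$. Along an orbit that enters $Z$, the increments of $|t_n|^{-(2\kappa-2)}$ tend to $2\kappa(2\kappa-2)a\eta$. Also $\mathbf y_n=o(|t_n|)$ and $E=f(t_n)+O(\|\mathbf b_n\|^2)$. This proves (13) for these orbits.

An orbit that never enters $Z$ either reaches $\mathbf W^*$ or satisfies $|t_n|^{2\kappa-1}<\|\mathbf b_n\|\le\theta_1^n\|\mathbf b_0\|$ for all $n$. In both cases it converges geometrically. Suppose that two such orbits start at distinct points of a line parallel to $\mathbf e$. Their difference $(\delta t_n,\delta\mathbf y_n)$ is multiplied at each step by $\operatorname{diag}(1,I-\eta H)+M_n$, where $M_n\to0$ and, for small $B$, $\|M_n\|\le(1-\theta)/4$. By induction,

$$\|\delta\mathbf y_n\|\le|\delta t_n|,\qquad|\delta t_{n+1}|\ge(1-2\|M_n\|)\,|\delta t_n|.$$

So $\delta t_n$ cannot decay geometrically, a contradiction. The exceptional initial values therefore form a Borel set meeting each line parallel to $\mathbf e$ at most once. By Fubini's theorem, this set has measure zero. □

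For the upper bounds we use two results of [6]. Let $f$ be real analytic with an isolated zero at $0\in\mathbb R^N$.

(G1) If $|f(x)|\ge c\|x\|^\Lambda$ near $0$, then $\|\nabla f(x)\|\ge c'|f(x)|^{1-1/\Lambda}$ near $0$.

(G2) If $f$ is a polynomial of degree at most $d$, then $|f(x)|\ge c\|x\|^{(d-1)^N+1}$ near $0$.

The following consequence of (G1) is standard (cf. [2]).

**Lemma 5.4.** *Let $E$ be analytic, with $E(\mathbf W^*)=0$ and $E\ge c\|\mathbf W-\mathbf W^*\|^\Lambda$ near $\mathbf W^*$, where $\Lambda>2$. If $\eta$ is stable and $\mathbf W^n\to\mathbf W^*$, then $\|\mathbf W^n-\mathbf W^*\|=O(n^{-1/(\Lambda-2)})$.*

*Proof.* Put $E_n=E(\mathbf W^n)$ and $\delta=1-2/\Lambda$. We may assume $E_n>0$ for all $n$. For large $n$, stability and (G1) give

$$E_{n+1}\le E_n-c_1\|E_{\mathbf W}(\mathbf W^n)\|^2\le E_n-c_2E_n^{1+\delta}.$$

By the convexity of $x^{-\delta}$, we get $E_{n+1}^{-\delta}\ge E_n^{-\delta}+c_2\delta$. Hence $E_n=O(n^{-1/\delta})$, and the growth bound completes the proof. □

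We now establish (4)–(8) in turn.

**Proof to (4).** Let $K=K(m)$ and $L=p-14m-3\ge1$. Take the blocks of Lemma 5.2, and extend $Y^k$, $\Phi^k$ and $\gamma^k$ to all $k\ge1$ with period three. Denote the rows of $Y^k$ by $Y_r^k\in\mathbb R^m$. We use three kinds of vertices.

- There are $L+1$ *chain vertices* $k=1,\dots,L+1$, with positions $a_k=\frac12(Y_\rho^k-Y_\rho^{k+1}+Y_\rho^{k+2})$. This formula has period three, and $a_k+a_{k+1}=Y_\rho^k$.
- There are $3m$ *anchors* $(\sigma,r)$, where $\sigma\in\{1,2,3\}$ and $r\ne\rho$, with positions $Y_r^\sigma-a_\sigma$.
- There are the $11m+2$ auxiliary vertices of Lemma 5.1, with $\Pi$ the set of the preceding positions.

The total number of vertices is $p$. The training edges also form three groups.

1. By Lemma 5.1(a), choose $m+(m+1)(11m+2)$ edges among the auxiliary vertices whose Jacobian is invertible.
2. Join each anchor, and the vertex $L+1$, to $m+1$ auxiliary vertices whose vectors in Lemma 5.1(b) form a basis.
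3. Join each chain vertex $k\le L$ to $k+1$ and to the $m$ anchors $(\sigma,r)$ with $\sigma\equiv k\pmod3$.

There are $m+(m+1)p=N$ edges in all.

The residuals of the first two groups depend only on $\mathbf w$ and on the vectors $A_c$ of the vertices other than $1,\dots,L$. Their Jacobian in these variables is block triangular and invertible. Near $\mathbf W^*$, they therefore vanish exactly when these variables take their starred values. In that case put $X^k=A_k-A_k^*$, so that $X^{L+1}=0$. The residuals of the third group become

$$\Phi_r^k(X^k)\quad(r\ne\rho),\qquad\Phi_\rho^k(X^k+X^{k+1}),\qquad k=1,\dots,L.$$

Those of the first kind vanish exactly when $X^k=\gamma^k(\tau_k)$, where $\tau_k=X_1^k$. For $k<L$, the residual of $\{k,k+1\}$ is then

$$\Psi_k(\tau_k,\tau_{k+1})=\Phi_\rho^k\big(\gamma^k(\tau_k)+\gamma^{k+1}(\tau_{k+1})\big).$$

The function $\Psi_k(\tau_k,0)$ has order exactly $K$. Since $K\ge2$, we also have $\nabla\Phi_\rho^{k+1}(0)\cdot(\gamma^{k+1})'(0)=0$. The gradients $\nabla\Phi_\rho^k(0)$ and $\nabla\Phi_\rho^{k+1}(0)$ differ only in the first component, and the first component of $(\gamma^{k+1})'(0)$ is one. Therefore

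$$\frac{\partial\Psi_k}{\partial\tau_{k+1}}(0,0)=g'(Y_{\rho,1}^k)-g'(Y_{\rho,1}^{k+1})\ne0,$$

because the two arguments have different absolute values. So $\Psi_k=0$ determines $\tau_{k+1}$ as an analytic function of $\tau_k$ of order exactly $K$.

Let $\mathbf z$ be the vector of all the residuals except that of $\{L,L+1\}$, and let $\tau=X_1^1$. Each elimination above has an invertible Jacobian, so $(\mathbf z,\tau)$ are analytic coordinates centered at $\mathbf W^*$. On the curve $\mathbf z=0$, the last residual is $\Phi_\rho^L(\gamma^L(\tau_L))$, which has order exactly $\kappa=K^L$ in $\tau$. Off this curve it changes by $O(\|\mathbf z\|)$. Consequently,

$$E\asymp\|\mathbf z\|^2+\tau^{2\kappa}.$$

Since $\nu=2\kappa-2$, Lemma 5.3 gives (4) and the assertions preceding it. □

**Proof to (5).** Along the curve $\mathbf z=0$, the vector $A_1$ moves with the nonzero initial velocity $(\gamma^1)'(0)$, while $\mathbf w$ and the auxiliary vertices stay fixed. By Lemma 5.1(b), there is an auxiliary vertex $c$ for which the residual of $\{1,c\}$ has a nonzero derivative in this direction. This edge is not a training edge. Let $\bar{\mathbf x}$ be its input. Then $y(\cdot,\bar{\mathbf x})$ has a nonzero derivative along $\mathbf e$ at $\mathbf W^*$, and (5) follows from (13). □

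**Proof to (6).** Since $E(\mathbf W^*)=0$, the targets lie in $(0,1)$. Put $z_j=g^{-1}(O^j)$. As in [3], replace the hidden weights by the variables $e^{v_{i,k}}$ ($k<p$) and $e^{-v_{i,p}}$. This is a local analytic diffeomorphism. In the new variables, $M_{i,j}=e^{\mathbf v_i\cdot\mathbf x^j}$ is a monomial of degree at most $s+1$. Hence

$$f_j=\Big(\sum_{i=1}^m\frac{w_iM_{i,j}}{1+M_{i,j}}+\mathbf u\cdot\mathbf x^j-z_j\Big)\prod_{i=1}^m(1+M_{i,j})$$

is a polynomial of degree at most $m(s+1)+1$. Near $\mathbf W^*$ we have $E\asymp\sum_jf_j^2$. This sum has an isolated zero and degree at most $2m(s+1)+2$. By (G2), Lemma 5.4 applies with $\Lambda=(2m(s+1)+1)^N+1$, which gives (6). □

**Proof to (7).** The upper bound is (6). For large $m$, Bertrand's postulate provides a prime $q\ge7$ with $m/12\le q^2\le m/3$. Using this prime in (3), and using $2^m$ for the remaining $m$, we obtain $\log K(m)\ge c_1m\log(m+1)$ with an absolute constant $c_1>0$.

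If $p\ge34m$, then $L=p-14m-3\ge p/2$. Also $N\le3mp$. Theorem 3.1 gives

$$\log\nu_s(m,p)\ge L\log K(m)\ge\frac{c_1}{6}\,N\log(m+1).$$

If moreover $p\le m^A$, then both $\log(m+1)$ and $\log(2mp+1)$ are of order $\log N$, which proves the last assertion of Corollary 3.3. □

**Proof to (8).** Write $\mathbf W=(\mathbf v,w)$ and $z_j=g^{-1}(O^j)$, and let $\mathbf X$ be the matrix with rows $\mathbf x^j$. Since the zero is isolated, $w^*\ne0$ and $\mathbf X$ has rank $p$. Near $w^*$, define

$$a_j(w)=g^{-1}(z_j/w)=\ln\frac{z_j}{w-z_j}.$$

Then $E\asymp\|\mathbf X\mathbf v-a(w)\|^2$ near $\mathbf W^*$.

The linear relations $\sum_jb_j\mathbf x^j=0$ are spanned by those with at most $p+1$ nonzero coefficients. For one such relation, the function $\chi(w)=\sum_jb_ja_j(w)$ is not identically zero. Otherwise $a(w)$ would lie in the range of $\mathbf X$ for all $w$ near $w^*$, and the zero would not be isolated.

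We have $\chi(w^*)=0$, and $\chi'(w)=-\sum_jb_j/(w-z_j)$ is a nonzero rational function whose numerator has degree at most $p$. So $\chi$ vanishes at $w^*$ to order at most $p+1$. It follows that

$$|w-w^*|^{p+1}\le C_1|\chi(w)|=C_1\Big|\sum_jb_j\big(a_j(w)-\mathbf v\cdot\mathbf x^j\big)\Big|\le C_2\sqrt E.$$

Since $\mathbf X$ is injective, we also have $\|\mathbf v-\mathbf v^*\|\le C_3(\sqrt E+|w-w^*|)$. Thus Lemma 5.4 applies with $\Lambda=2p+2$, and (8) follows. □
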